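\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Eigenvalue Assignment for Port-Hamiltonian Descriptor Systems
with Many or Freely Placed Ports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which spectra proportional and derivative output feedback can assign to a
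port-Hamiltonian descriptor system with $n$ states and $m$ ports, if the closed
loop must be regular, of index at most one, and port-Hamiltonian. For a given
system that is observable at infinity and has purely imaginary zeros, the
assignable asymptotically stable spectra of each admissible order are
characterized by $\lfloor (n-m)/2\rfloor$ explicit inequalities. This
characterization holds exactly under a rank condition, which is generic for
lossless systems with $n\le 2m$. For generic damped systems with $n<3m/2$ we
characterize the assignable asymptotically stable spectra that avoid the zeros,
allowing the energy of the internal states to be redefined. For lossless systems
of any size without algebraic constraints, we determine the least number of
freely placed ports with which proportional feedback assigns a given spectrum.
\end{abstract}

\section{Introduction}\label{intro}

Port-Hamiltonian descriptor systems describe constrained physical systems through
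the storage, dissipation and exchange of energy, see \cite{MehU23}. A feedback
that keeps this structure leaves the system passive, so that it can again be
coupled to other components. Chu and Mehrmann \cite{ChuM25b} determined when
structure-preserving proportional and derivative output feedback can make such a
system regular and of index at most one. For completely observable systems with
$n$ states and $m$ independent ports, they showed that the possible numbers $r$
of finite closed-loop eigenvalues are $n-m\le r\le n$. In \cite{ChuM25a} they
determined when the eigenvalues can be moved into the open left half plane. These
results do not say at which points the eigenvalues can be placed.

For systems without structure this question has a long history. With $m$ inputs
and $m$ outputs, static output feedback assigns almost every spectrum to a minimal
system if $n<2m$ \cite{Kim75}, and every spectrum to a generic system if $n<m^2$
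\cite{Wan92}. The general problem is NP-hard \cite{Fu04}. If the inputs and
outputs may be chosen, a perturbation of rank one is generically enough
\cite{GerT17}. None of these constructions preserves passivity. Dissipative gains
that place some of the eigenvalues are constructed in \cite{MagG97}. For Hermitian
matrices, the spectra of compressions and of low-rank perturbations are described
by interlacing \cite{FanP57,Tho76}. The inverse problem for dissipative rank-one
perturbations of Hermitian matrices is solved by the Hermite--Biehler theorem, see
\cite{KozT23}, where certain rank-two perturbations are also treated.

We give necessary and sufficient conditions for assigning the whole spectrum in
three situations. In the first two, both the system and its ports are given, and
the system is observable at infinity. Theorem~\ref{thm-a} treats systems with
purely imaginary zeros under a rank condition that requires $n\le2m$, and shows
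that this condition cannot be weakened. Theorem~\ref{thm-b} treats generic damped
systems with $n<3m/2$ and spectra that avoid the zeros. There the energy of the
internal states may have to be redefined. Both theorems concern asymptotically
stable spectra and cover every order $n-m\le r\le n$. In the third situation the
ports are free, the size is arbitrary, and there are no algebraic constraints.
Theorem~\ref{thm-c} gives the least rank of a perturbation that preserves
dissipativity and assigns a given spectrum, provided that the original damping has
rank at most one. For lossless systems this is the least number of ports. For
damping of higher rank the theorem gives two-sided bounds.

All conditions compare the phases of two polynomials. That the phase is restricted
is a standard property of positive real matrices, and the main work lies in the
converse. Theorem~\ref{thm-a} combines the Hermite--Biehler theorem with a choice
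of subspaces in the spirit of \cite{FanP57}. The other two theorems use
Darlington's idea of realizing a passive system with one resistor \cite{Dar39}.
They also use an extension to larger phase differences of the theorem on strictly
positive real synthesis for polynomial segments \cite{Wan02,XioXJDWY26}.

Section~\ref{S2} fixes the notation and states the problems, which are solved in
Section~\ref{S3}. Section~\ref{S4} describes what remains open, and the appendix
contains the proofs of three lemmas.

\section{Preliminaries and Problem Statement}\label{S2}

Consider
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $E,A\in\R^{n,n}$ and $B,C^T\in\R^{n,m}$. Equivalently to the definition in
\cite{ChuM25b}, we call \eqref{sys} \emph{port-Hamiltonian} if there are $J=-J^T$,
$R$ and $Q$ with
\begin{equation}\label{ph}
\begin{gathered}
A=(J-R)Q,\qquad C=B^TQ,\\
E^TQ=Q^TE\ge0,\qquad Q^TRQ=Q^TR^TQ\ge0 .
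\end{gathered}
\end{equation}
It is \emph{lossless} if $R=0$. The system is \emph{regular} if
$\det(sE-A)\not\equiv0$, and the monic multiple of this determinant is then its
\emph{characteristic polynomial}. A regular system has \emph{index at most one} if
this polynomial has degree $\rank E$.

The feedback $u=Fy-K\dot y+v$ gives the closed-loop system
\begin{equation}\label{cl}
(E+BKC)\dot x=(A+BFC)x+Bv,\qquad y=Cx,
\end{equation}
with pencil $P(s)=s(E+BKC)-(A+BFC)$. A polynomial $p$ is \emph{assignable} if, for
some real $F$ and $K$, system \eqref{cl} is regular, of index at most one and
port-Hamiltonian, and has characteristic polynomial $p$. The matrix $Q$ of
\eqref{cl} may differ from that of \eqref{sys}. We will say when it can be kept.

The \emph{zero polynomial} $z$ is the monic multiple of
\[
\det\begin{bmatrix}sE-A&-B\\ C&0\end{bmatrix},
\]
provided that this determinant does not vanish identically. Its roots are the
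\emph{zeros} of the system. They are invariant under feedback.

Let $\cH$ be the set of real monic polynomials with all roots in the closed left
half plane. We call $p\in\cH$ \emph{Hurwitz} if its roots lie in the open left
half plane. For $p=\prod_j(s-\lambda_j)\in\cH$, $\re s\ge0$ and $p(s)\ne0$, set
\[
\arg p(s)=\sum_j\arg(s-\lambda_j),\qquad \arg(s-\lambda_j)\in[-\pi/2,\pi/2].
\]
The \emph{phase distance}
\[
d(p,q)=\frac2\pi\sup_{\re s>0}|\arg p(s)-\arg q(s)|
\]
is a metric on $\cH$. By the maximum principle for bounded harmonic functions, the
supremum may be taken over the points of the imaginary axis at which $pq\neq0$.

A matrix $X$ is \emph{accretive} if $X+X^H\ge0$, and \emph{dissipative} if $-X$ is
accretive. In both cases $\ker X=\ker X^H$. For a nonsingular accretive
$X\in\mathbb C^{m,m}$, let $\Theta(X)$ be the sum of the arguments of its
eigenvalues, each taken in $[-\pi/2,\pi/2]$. This is a continuous argument of
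$\det X$. Since the nonsingular complex matrices form a connected set, $\Theta$ is
invariant under congruence. Moreover,
\begin{equation}\label{theta}
|\Theta(X)|\le m\pi/2,\quad\text{with equality only if } X+X^H=0,
\end{equation}
because equality forces $\tr(X+X^H)=0$. The following necessary condition is
essentially classical.

\begin{lemma}\label{lem-nec}
Suppose that $z$ is defined and that \eqref{cl} is regular and port-Hamiltonian
with characteristic polynomial $p\in\cH$. Then $z\in\cH$. For $\re s>0$ the matrix
$G(s)=CP(s)^{-1}B$ is nonsingular and accretive, and
\begin{equation}\label{phase}
\Theta(G(s)^{-1})=\arg p(s)-\arg z(s).
\end{equation}
In particular, $d(p,z)\le m$.
\end{lemma}

\begin{proof}
For $x=P(s)^{-1}Bu$ we have $u^HG(s)u=(P(s)x)^HQx$. This has nonnegative real part
by \eqref{ph} for the closed loop. Also, $\det G$ is a nonzero multiple of $z/p$.

Suppose that $G(s_0)u=0$ with $u\ne0$ and $\re s_0>0$. The minimum principle gives
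$\re u^HGu\equiv0$, and hence $Gu=-G^Hu$. Thus $Gu$ is both analytic and
antianalytic, so it vanishes identically. This contradicts $\det G\not\equiv0$.
Therefore $G(s)$ is nonsingular and $z\in\cH$. The two sides of \eqref{phase}
differ by a constant, and both vanish for real $s$.
\end{proof}

By \eqref{ph}, $\ker Q\subset\ker(A+BFC)$. So a Hurwitz polynomial can be assigned
only if $Q$ is nonsingular, and multiplying the state equation by $Q^T$ then
reduces to $Q=I$. When the ports are given, we assume that
\begin{equation}\label{standing}
\begin{gathered}
E=E^T\ge0,\qquad A+A^T\le0,\qquad C=B^T,\\
\rank B=m<n,\qquad \rank\begin{bmatrix}E\\ C\end{bmatrix}=n .
\end{gathered}
\end{equation}
The last condition, \emph{observability at infinity}, is part of the complete
observability assumed in \cite[Theorem~5]{ChuM25b}. We set $k=n-m$ and let the
columns of $\cS\in\R^{n,k}$ be a basis of $\ker C$.

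The problems are the following.

\medskip
a) \emph{Assignment for systems with undamped zeros:} Given \eqref{sys} with all
zeros on the imaginary axis, find the assignable Hurwitz polynomials.

\medskip
b) \emph{Assignment for systems with damped zeros:} Do the same when all zeros lie
in the open left half plane.

\medskip
c) \emph{Assignment with the fewest ports:} Given a lossless pair $(E,A)$ and a
polynomial $p$, find the least $m$ for which some choice of $m$ ports allows
proportional feedback to assign $p$.

\section{Main Results}\label{S3}

Under \eqref{standing}, a congruence brings $B$ to the form $[I_m\ \ 0]^T$. The
trailing $k\times k$ block of $E$ is then positive definite, and a second
congruence gives $E=\diag(M_0,I_k)$ without changing $B$. This is a variant of the
condensed form in \cite[Lemma~3]{ChuM25b}. In these coordinates,
\begin{equation}\label{form}
P(s)=\begin{bmatrix}sM+D&\Gamma_1\\ -\Gamma_2^T&sI_k-A_0\end{bmatrix},
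\qquad M=M_0+K,\quad D=D_0-F .
\end{equation}
The matrices $M,D\in\R^{m,m}$ are free, whereas $\Gamma_1,\Gamma_2\in\R^{m,k}$ and
$A_0$ are fixed. We have $z(s)=\det(sI-A_0)$ and
\[
Z(s):=G(s)^{-1}=sM+D+\Gamma_1(sI-A_0)^{-1}\Gamma_2^T .
\]
Suppose that a Hurwitz polynomial of degree $r$ is assigned. By
Lemma~\ref{lem-nec}, $Z$ is accretive in the closed right half plane away from its
poles. Letting $s\to\infty$ along the imaginary and real axes, and using the index
condition, we obtain
\begin{equation}\label{MD}
M=M^T\ge0,\qquad D+D^T\ge0,\qquad k\le r=k+\rank M\le n .
\end{equation}

For the converse direction we first build a model pencil with the desired spectrum.
Because derivative feedback makes $M$ free, the model need only match the given
system up to a change of the port variables.

\begin{lemma}\label{lem-match}
Let $P'$ be a pencil with the block form \eqref{form} and blocks $M'$, $D'$,
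$\Gamma_1'$, $\Gamma_2'$, $A_0'$. Suppose that $M'=M'^T\ge0$, that $P'(0)$ is
accretive, and that $P'$ is regular and of index at most one with characteristic
polynomial $p$. If there are nonsingular real $X$ and $S$ with
\[
A_0'=S^{-1}A_0S,\qquad \Gamma_1'=X^T\Gamma_1S,\qquad \Gamma_2'=X^T\Gamma_2S^{-T},
\]
then $p$ is assignable, with $Q=\diag(I,(SS^T)^{-1})$ in the closed loop.
\end{lemma}

\begin{proof}
Choose $M=X^{-T}M'X^{-1}$ and $D=X^{-T}D'X^{-1}$. Then
\[
P'=\diag(X,S)^T\,Q^TP\,\diag(X,S),\qquad C=B^TQ .
\]
Hence \eqref{ph} holds for \eqref{cl}, with $J$ and $-R$ the skew-symmetric and
symmetric parts of $(A+BFC)Q^{-1}$.
\end{proof}

We begin with Problem a). If all zeros are imaginary, as they are for a lossless
system, then $\tr A_0=0$. Since $A$ is dissipative, it follows that $A_0=-A_0^T$
and $\Gamma_1=\Gamma_2=:\Gamma$. We list the zeros with multiplicities as
\[
\pm i\omega_1,\dots,\pm i\omega_\ell,\qquad
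\omega_1\ge\dots\ge\omega_\ell\ge0,\qquad \ell=\lfloor k/2\rfloor,
\]
with one further zero at the origin if $k$ is odd.

\begin{theorem}\label{thm-a}
Suppose that \eqref{standing} holds and that all zeros are purely imaginary.

(i) Suppose that
\begin{equation}\label{rank-a}
\rank\begin{bmatrix}E\cS&A\cS\end{bmatrix}=2(n-m).
\end{equation}
Then a Hurwitz polynomial $p$ of degree $r$ is assignable if and only if
$n-m\le r\le n$ and
\begin{equation}\label{cond-a}
\arg p(i\omega_j)<(n-2j)\frac\pi2,\qquad j=1,\dots,\ell .
\end{equation}
The feedback can be chosen so that $Q=I$ is kept.

(ii) If \eqref{rank-a} fails, then some Hurwitz polynomial of degree $n$ satisfies
\eqref{cond-a} and is not assignable.
\end{theorem}

Condition \eqref{rank-a} says that $\rank\Gamma=k$. It requires $n\le2m$, and in
that range it holds for generic lossless systems.

\begin{proof}
(i) \emph{Necessity.} The range of $r$ follows from \eqref{MD}, and \eqref{cond-a}
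is trivial if $\omega_j=0$. Let $\omega=\omega_j>0$. It suffices to treat the
largest index $j$ with this value.

Let $U$ be an orthonormal basis of $\ker(i\omega I-A_0)$, with $\kappa$ columns,
and put $W=\Gamma U$. The residue of $Z$ at $i\omega$ is $WW^H$. Since $\Gamma$ is
injective, $[W\ \ \overline W]$ has full column rank. Let $W_\perp$ be a basis of
$\ker W^H$, and for $\sigma<\omega$ put
\[
X_\sigma=\begin{bmatrix}\sqrt{\omega-\sigma}\;W(W^HW)^{-1}&W_\perp\end{bmatrix}.
\]
As $\sigma\uparrow\omega$,
\[
X_\sigma^HZ(i\sigma)X_\sigma\to\diag(iI_\kappa,Y),\qquad
Y+Y^H=W_\perp^H(D+D^T)W_\perp .
\]
The limit is nonsingular, because $\det Z$ is a multiple of $p/z$ and has a pole
of order exactly $\kappa$ at $i\omega$. For $\sigma$ just below $\omega$ we have
$\arg z(i\sigma)=(k-2j)\pi/2$. Hence \eqref{phase} and \eqref{theta} give
\[
\arg p(i\omega)-(k-2j)\frac\pi2=\Theta(\diag(iI_\kappa,Y))\le m\frac\pi2 .
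\]
Suppose that equality holds. Then $(D+D^T)W_\perp=0$. The range of the real matrix
$D+D^T$ therefore lies in the ranges of both $W$ and $\overline W$, so $D+D^T=0$.
But then $P(s)^T=-P(-s)$ and $p(-s)=\pm p(s)$, which is impossible for a
nonconstant Hurwitz polynomial. This proves \eqref{cond-a}.

\emph{Sufficiency.} Two $m\times k$ matrices of rank $k$ differ by a nonsingular
left factor. By Lemma~\ref{lem-match} with $S=I$, it is therefore enough to
construct a model $P'$ with $A_0'=A_0$ and with $\Gamma_1'=\Gamma_2'$ of rank $k$.

If $r=k$, choose $\cA\in\R^{k,k}$ with characteristic polynomial $p$ and
$\cA+\cA^T<0$, which is possible by Lyapunov's theorem. Take
\[
M'=0,\qquad D'=\diag((A_0-\cA)^{-1},I_{m-k}),\qquad
\Gamma_1'=\Gamma_2'=\begin{bmatrix}I_k\\0\end{bmatrix}.
\]
The Schur complement of $D'$ in $P'$ is $sI-\cA$, as required.

Now let $r>k$ and $N=\lfloor(n-1)/2\rfloor$. The function $\arg p(i\omega)$
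increases strictly from $0$ to $r\pi/2$ on $[0,\infty)$. For $j=1,\dots,N$, put
$a_j=0$ if $n-2j\ge r$. Otherwise define $a_j>0$ by
$\arg p(i/a_j)=(n-2j)\pi/2$. Then \eqref{cond-a} becomes
\begin{equation}\label{aw}
a_j\omega_j<1,\qquad j=1,\dots,\ell .
\end{equation}
Split $p=p_a+p_b$, where $p_a$ contains the powers of $s$ with the parity of $n$
and $p_b$ contains the others. By the Hermite--Biehler theorem, the roots of $p_a$
and $p_b$ are simple and imaginary, and they strictly interlace. The roots of
$p_b$ are the numbers $\pm i/a_j$ with $a_j>0$, together with $0$ if $n$ is even.
Thus we have the Foster expansion
\[
\frac{p(s)}{p_b(s)}=1+cs+\sum_{j=1}^N\frac{g_j^2a_js}{a_j^2s^2+1}+\frac{g_0^2}{s}
\]
with real $g_j$. Here $c>0$ if $\deg p_b=r-1$, and $c=0$ if $\deg p_b=r$. We take
$g_j=0$ if $a_j=0$. The last term is present, with $g_0\ne0$, exactly when $n$ is
even.

Label the standard basis of $\R^n$ as $e,x_1,y_1,\dots,x_N,y_N$, followed by $w$
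if $n$ is even. Define $\cE$ and $\cN$ by
\begin{gather*}
\cE e=ce,\qquad \cE x_j=a_jx_j,\qquad \cE y_j=a_jy_j,\qquad \cE w=w,\\
\cN e=e-\sum_jg_jx_j-g_0w,\qquad \cN x_j=g_je-y_j,\qquad
\cN y_j=x_j,\qquad \cN w=g_0e,
\end{gather*}
omitting all terms with $w$ if $n$ is odd. Then $\cE\ge0$, $\rank\cE=r$ and
$\cN+\cN^T=2ee^T$. The trailing $(n-1)\times(n-1)$ block of $s\cE+\cN$ has
determinant proportional to $p_b$, and its Schur complement is $p/p_b$. Hence
$s\cE+\cN$ has characteristic polynomial $p$ and index at most one.

Next we find a subspace that carries the given zeros. For $j\le\ell$ put
$j'=N+1-j$. Since $n-2j'\le2j\le k<r$, we have $a_{j'}>0$. Since $n\ge2k$, we have
$j'>\ell$, with one exception: if $n=2k$ and $k=2\ell$, then $\ell'=\ell$. Using
\eqref{aw}, choose the following groups of vectors.
\begin{itemize}
\item For each $j\le\ell$ with $j'\ne j$, take
\[
x_j+tx_{j'},\quad y_j-ty_{j'},\qquad\text{where }\
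t^2=\frac{1-a_j\omega_j}{1+a_{j'}\omega_j}>0 .
\]
The compression of $s\cE+\cN$ to these vectors has the eigenvalues
$\pm i(1-t^2)/(a_j+t^2a_{j'})=\pm i\omega_j$. Their four images under $\cE$ and
$\cN$ are independent modulo $e$, because $t(a_j+a_{j'})\ne0$.

\item In the exceptional case, take also
\[
x_\ell,\quad ty_\ell+w,\qquad\text{where }\
t^2=\frac{a_\ell\omega_\ell^2}{1-a_\ell^2\omega_\ell^2} .
\]
The compression has determinant $a_\ell(a_\ell t^2+1)s^2+t^2$, with roots
$\pm i\omega_\ell$. The four images span the same space as $x_\ell,y_\ell,w,e$.

\item If $k$ is odd and $n$ is even, take $w$. Its images are $w$ and $g_0e$.

\item If $k$ and $n$ are both odd, take $x_{N-\ell}$. The index $N-\ell$ has not
been used, since $N\ge2\ell+1$. Also $a_{N-\ell}>0$, since $n-2(N-\ell)=k<r$. The
two images are independent modulo $e$.
\end{itemize}
Collect these $k$ vectors in a matrix $V$. Different groups, and their images
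modulo $e$, involve disjoint sets of basis vectors. At most one group needs the
coordinate $e$ for the independence of its images. Consequently
\[
V^T\cE V>0,\qquad (\cN+\cN^T)V=0,\qquad
\rank\begin{bmatrix}\cE V&\cN V\end{bmatrix}=2k,
\]
and $V^T(s\cE+\cN)V$ has characteristic polynomial $z$.

Real skew-symmetric matrices with equal spectra are orthogonally similar. After a
change of basis in the range of $V$, we may therefore assume that
$V^T(s\cE+\cN)V=sI-A_0$. Let $V_0$ be a basis of $\ker V^T\cE$. Then
\[
P'(s)=\begin{bmatrix}V_0&V\end{bmatrix}^T(s\cE+\cN)\begin{bmatrix}V_0&V\end{bmatrix}
\]
has the form \eqref{form}, with $A_0'=A_0$ and with $\Gamma_1'=\Gamma_2'$ of
rank $k$.

(ii) Choose $\nu>\|A_0\|$ and, for small $\varepsilon>0$, let
\[
p(s)=(s^2+2\varepsilon s+\nu^2)^{\lfloor n/2\rfloor}(s+\nu)^{n-2\lfloor n/2\rfloor}.
\]
Then $\arg p(i\omega_j)<\pi/2\le(n-2j)\pi/2$, so \eqref{cond-a} holds. Suppose that
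$p$ is assigned. By \eqref{MD}, $M>0$, and congruence with $\diag(M^{-1/2},I)$
turns $P(s)$ into $sI-\cA$ with $\cA$ dissipative. There is an $x\ne0$ with
$\Gamma x=0$, and $\cA$ maps $(0,x)$ to $(0,A_0x)$. Hence the smallest singular
value of $\cA$ is at most $\|A_0\|$.

On the other hand, the diagonal entries $\lambda_j$ of a complex Schur form of
$\cA$ have modulus $\nu$. By dissipativity, the entries above the diagonal have
modulus at most $2(\re\lambda_i\re\lambda_j)^{1/2}\le2\sqrt{\varepsilon\nu}$. So
the smallest singular value is at least $\nu-2n\sqrt{\varepsilon\nu}$. This is a
contradiction for small $\varepsilon$.
\end{proof}

\begin{remark}
Let $n=4$, $m=2$, and
\[
E=I,\qquad A=\begin{bmatrix}0&-I\\ I&A_0\end{bmatrix},\qquad
A_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
B=C^T=\begin{bmatrix}I\\0\end{bmatrix}.
\]
Then \eqref{cond-a} is the single inequality $\arg p(i)<\pi$. Every Hurwitz
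quadratic is assignable. For $\alpha>0$, the polynomial $(s+\alpha)^3$ is
assignable exactly when $\alpha>1/\sqrt3$, and $(s+\alpha)^4$ exactly when
$\alpha>1$.
\end{remark}

For damped zeros there are no imaginary roots to interlace, and a different
construction is needed. It rests on three lemmas, which are proved in the
appendix. The first two are formulated on the unit disc.

Let $\cP_r$ be the compact set of real polynomials $f$ of degree at most $r$ with
$f(0)=1$ and no roots in $|\zeta|<1$. Let $\cP_r^\circ$ consist of those with no
roots in $|\zeta|\le1$. We use the continuous branch of $\arg f$ with
$\arg f(0)=0$ and set
\[
d(f,g)=\frac2\pi\sup_{|\zeta|<1}|\arg f(\zeta)-\arg g(\zeta)| .
\]
For $p,q\in\cH$ of degree at most $r$ we have
\[
\tilde p(\zeta):=\frac{(1+\zeta)^r}{p(1)}\,
p\Big(\frac{1-\zeta}{1+\zeta}\Big)\in\cP_r,
\qquad d(\tilde p,\tilde q)=d(p,q).
\]
The main step is that a large phase difference can be crossed in steps smaller
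than $\pi/2$ without raising the degree.

\begin{lemma}\label{lem-mid}
Let $a\ge1$ be an integer, and let $f,g\in\cP_r^\circ$ satisfy $d(f,g)<a+1$. Then
there is an $h\in\cP_r^\circ$ with $d(h,f)<1$ and $d(h,g)<a$.
\end{lemma}

The case $a=1$ is the segment theorem of \cite{Wan02,XioXJDWY26}, transferred to
the disc. Our proof does not use that result.

Each step will be realized by a Householder reflection. For a real matrix
$V=\left[\begin{smallmatrix}T\\ L\end{smallmatrix}\right]$ with orthonormal columns
and $T\in\R^{r,r}$, put
\[
\chi_V(\zeta)=\det(I-\zeta T)\in\cP_r .
\]
Let $v=\left[\begin{smallmatrix}b\\ w\end{smallmatrix}\right]$ be a real vector,
partitioned in the same way, and set
\[
x=\zeta(I-\zeta T)^{-1}b,\qquad \eta(\zeta)=\tfrac12\|v\|^2+v^TVx .
\]
Since $x=\zeta(Tx+b)$,
\begin{equation}\label{eta}
2\re\eta=\|Vx+v\|^2-\|x\|^2=(1-|\zeta|^2)\|Tx+b\|^2+\|Lx+w\|^2 .
\end{equation}
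If $\|v\|^2=2$, then $I-vv^T$ is a reflection, and $V'=(I-vv^T)V$ satisfies
\begin{equation}\label{refl}
\chi_{V'}=\eta\,\chi_V,\qquad d(\chi_{V'},\chi_V)\le1 .
\end{equation}
The first relation is the determinant formula for a rank-one update, and the
second follows from \eqref{eta}. The next lemma is a converse for any number of
reflections.

\begin{lemma}\label{lem-refl}
Let $m\ge1$, and let $f,g\in\cP_r$ satisfy $d(f,g)\le m$. Then there are a matrix
$V\in\R^{r+1,r}$ with orthonormal columns and vectors $v_1,\dots,v_m\in\R^{r+1}$
with $\|v_j\|^2=2$ such that
\[
\chi_V=f,\qquad \chi_{V'}=g,\qquad V'=(I-v_mv_m^T)\cdots(I-v_1v_1^T)V .
\]
\end{lemma}

\begin{lemma}\label{lem-pencil}
Let $p,z\in\cH$ have degrees $r\ge k\ge1$, let $m\ge1$ and $n=m+k$, and suppose
that $d(p,z)\le m$. Then there is a real regular pencil
\[
P'(s)=s\diag(0_{n-r},I_r)+\cN
\]
of index at most one with characteristic polynomial $p$, whose trailing
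$k\times k$ block has determinant $z$, and for which $\cN+\cN^T$ is positive
semidefinite of rank at most one.
\end{lemma}

We can now answer Problem b) for systems with sufficiently many ports.

\begin{theorem}\label{thm-b}
Suppose that \eqref{standing} holds with $n<3m/2$, that $z$ is Hurwitz with simple
roots, and that
\begin{equation}\label{rank-b}
\rank\begin{bmatrix}E\cS&A\cS&A^T\cS\end{bmatrix}=3(n-m).
\end{equation}
Let $p$ be a Hurwitz polynomial of degree $r$ that has no root in common with $z$.
Then $p$ is assignable, possibly with a new matrix $Q$, if and only if
\begin{enumerate}
\item[(i)] $n-m\le r\le n$;
\item[(ii)] $|\arg p(i\omega)-\arg z(i\omega)|<m\pi/2$ for all $\omega\in\R$;
\item[(iii)] in the case $r=n$, the sum of the roots of $p$ is smaller than the sum
of the roots of $z$.
\end{enumerate}
\end{theorem}

Condition \eqref{rank-b} says that $[\Gamma_1\ \ \Gamma_2]$ has full column rank
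$2k$, and $n<3m/2$ says that $2k<m$. In this range the hypotheses on the system
hold on an open dense subset of the systems satisfying \eqref{standing}. Indeed,
$A+A^T<0$ makes $z$ Hurwitz and allows all blocks of $A$ to be perturbed freely.

\begin{proof}
\emph{Necessity.} Condition (i) is in \eqref{MD}, and Lemma~\ref{lem-nec} gives
(ii) with $\le$ in place of $<$. With $Y=(i\omega I-A_0)^{-1}$,
\begin{equation}\label{herm}
Z(i\omega)+Z(i\omega)^H=D+D^T+
\begin{bmatrix}\Gamma_1&\Gamma_2\end{bmatrix}
\begin{bmatrix}0&Y\\ Y^H&0\end{bmatrix}
\begin{bmatrix}\Gamma_1&\Gamma_2\end{bmatrix}^T\ge0 .
\end{equation}
If equality held in (ii), this matrix would vanish by \eqref{theta}. By
\eqref{rank-b}, $Y$ would then be real, so $\omega=0$. But the phase difference is
zero at $\omega=0$. This proves (ii).

The last term in \eqref{herm} is indefinite, so $D+D^T\ne0$. If $r=n$, then $M>0$
and $\tr(M^{-1}D)>0$ by \eqref{MD}. The roots of $p$ sum to
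$\tr A_0-\tr(M^{-1}D)$, which proves (iii).

\emph{Sufficiency.} We first construct a strictly accretive model. Let
$p_\varepsilon(s)=p(s-\varepsilon)$ and $z_\varepsilon(s)=z(s-\varepsilon)$, and
let $\tau$ be the sum of the roots of $z$ minus the sum of the roots of $p$. As
$\omega\to+\infty$,
\[
\arg p_\varepsilon(i\omega)-\arg z_\varepsilon(i\omega)
=(r-k)\frac\pi2-\frac{\tau-(r-k)\varepsilon}{\omega}+O(\omega^{-2}),
\]
uniformly for small $\varepsilon\ge0$. Use (i) and (iii) for large $|\omega|$, and
(ii) on the remaining compact interval. It follows that, for some $\varepsilon>0$,
both shifted polynomials are Hurwitz and $d(p_\varepsilon,z_\varepsilon)\le m$.

Apply Lemma~\ref{lem-pencil} to $p_\varepsilon$ and $z_\varepsilon$, and call the
resulting pencil $s\cE+\cN$. Each of its finite eigenvalues $\lambda$ has geometric
multiplicity one. Otherwise some eigenvector $x$ would lie in $\ker(\cN+\cN^T)$,
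which gives $(\re\lambda)\,x^H\cE x=0$. Then $\cE x=\cN x=0$, contrary to
regularity.

Replace $\cN$ by $\cN+\varepsilon\cE$. The pencil and its trailing block now have
characteristic polynomials $p$ and $z$, and $\cN+\cN^T\ge2\varepsilon\cE$.
Partition $\cN=[\cN_{ij}]$ conformably with $\cE=\diag(0,I_r)$. The block
$\cN_{11}$ is nonsingular by the index condition. Multiply the first $n-r$ rows of
the pencil by $I+\delta\cN_{11}^{-1}$. The quadratic form of the new constant
coefficient is at least
\[
\delta\|x_1\|^2+\delta x_1^T\cN_{11}^{-1}\cN_{12}x_2+\varepsilon\|x_2\|^2,
\]
which is positive definite for small $\delta>0$. This operation does not change
$\cE$, the trailing block, or the eigenvalues and their multiplicities. We have
obtained a pencil $P'$ of the form \eqref{form} with $P'(0)+P'(0)^T>0$.

It remains to give $[\Gamma_1'\ \ \Gamma_2']$ full rank without changing $p$. Up to
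scaling, $P'$ has finitely many left eigenvectors for finite eigenvalues. None of
them has its first $m$ entries all zero, because $p$ and $z$ are coprime. Hence
there is a nonzero $v\in\R^m$ such that
$b=\left[\begin{smallmatrix}v\\0\end{smallmatrix}\right]$ satisfies
\[
\rank\begin{bmatrix}P'(\lambda)&b\end{bmatrix}=n
\qquad\text{for all }\lambda\in\mathbb C .
\]
Eliminating the first $n-r$ variables therefore leaves a controllable single-input
system of order $r$. For such a system, the state feedback that assigns $p$ is
unique and depends continuously on the coefficients. Thus every sufficiently small
perturbation of $\Gamma_1'$ and $\Gamma_2'$ can be compensated by adding a small
matrix $bf^T$ to $P'$, where the first $n-r$ entries of $f$ vanish. After this
correction the characteristic polynomial is again $p$.

Since $2k+1\le m$, we can choose the perturbation so that
$[\Gamma_1'\ \ \Gamma_2'\ \ v]$ has full column rank. The correction changes $D'$
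and adds multiples of $v$ to the columns of $\Gamma_1'$. So the corrected matrix
$[\Gamma_1'\ \ \Gamma_2']$ has rank $2k$. The block $A_0'$ is unchanged, the index
is still at most one, and $P'(0)$ is still accretive if the perturbation is small.

Since $z$ has simple roots, $A_0'=S^{-1}A_0S$ for some real $S$. The matrices
$[\Gamma_1S\ \ \Gamma_2S^{-T}]$ and $[\Gamma_1'\ \ \Gamma_2']$ both have full
column rank, so they differ by a nonsingular left factor $X^T$. Now
Lemma~\ref{lem-match} applies.
\end{proof}

The answer to Problem c) is a counterpart, for dissipative matrices, of Weyl's
interlacing theorem and its converse. It needs no relation between $n$ and $m$.

\begin{theorem}\label{thm-c}
Let $E=E^T>0$ and $A+A^T\le0$, let $\rho=\rank(A+A^T)$, and let $p_0$ be the
characteristic polynomial of $sE-A$. For $p\in\cH$ of degree $n$, let $\mu$ be the
least rank of a real matrix $\Delta$ such that $A+\Delta$ is dissipative and
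$sE-A-\Delta$ has characteristic polynomial $p$. Then
\[
\lceil d(p,p_0)\rceil\le\mu\le\lceil d(p,p_0)\rceil+2\max\{\rho-1,0\}.
\]
In particular, $\mu=\lceil d(p,p_0)\rceil$ if $\rho\le1$.

If $A=-A^T$, then $m$ ports $B=C^T\in\R^{n,m}$ can be chosen so that proportional
output feedback assigns $p$ with $Q=I$ if and only if $d(p,p_0)\le m$.
\end{theorem}

\begin{proof}
After a congruence, $E=I$. The Cayley transform $T=(I+A)(I-A)^{-1}$ maps the
dissipative matrices bijectively onto the contractions without eigenvalue $-1$. It
preserves the ranks of differences. With $r=n$ it satisfies
\[
\det(I-\zeta T)=\tilde p_0(\zeta),\qquad \rank(I-T^TT)=\rho .
\]

\emph{Lower bound.} Let $T'$ be the transform of $A+\Delta$, where
$\rank\Delta=\mu$. Complete $T$ and $T'$ to matrices
$V=\left[\begin{smallmatrix}T\\ L\end{smallmatrix}\right]$ and
$V'=\left[\begin{smallmatrix}T'\\ L'\end{smallmatrix}\right]$ in $\R^{2n,n}$ with
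orthonormal columns. On $\ker(T-T')$ we have $\|Lx\|=\|L'x\|$. After multiplying
$L'$ by an orthogonal matrix, we may therefore assume that $V$ and $V'$ agree on a
subspace of codimension $\mu$.

If $V\ne V'$, let $x$ be a unit vector orthogonal to $\ker(V-V')$. The reflection
that exchanges $Vx$ and $V'x$ fixes $V\ker(V-V')$ pointwise. Applying it to $V$
enlarges the subspace of agreement. Thus at most $\mu$ reflections take $V$ to
$V'$, and \eqref{refl} gives $d(p,p_0)\le\mu$.

\emph{Upper bound.} First let $\rho\le1$ and $m=\lceil d(p,p_0)\rceil$. We may
assume that $m\ge1$. Apply Lemma~\ref{lem-refl} to $f=\tilde p_0$ and $g=\tilde p$.
The upper blocks of $V$ and $V'$ are contractions whose difference has rank at most
$m$. They do not have the eigenvalue $-1$, since $\deg p=\deg p_0=n$. Their inverse
Cayley transforms $\hat A$ and $\hat A'$ are dissipative, have characteristic
polynomials $p_0$ and $p$, and satisfy
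\[
\rank(\hat A'-\hat A)\le m,\qquad \rank(\hat A+\hat A^T)\le1 .
\]

It suffices to show that $A$ and $\hat A$ are orthogonally similar. For a
dissipative matrix, $Ax=i\omega x$ implies $A^Tx=-i\omega x$. So each of the two
matrices is an orthogonal direct sum of a skew-symmetric matrix and an
asymptotically stable one. The skew-symmetric parts have equal spectra and are
orthogonally similar. Each stable part $A_s$ satisfies $A_s+A_s^T=-c^Tc$ with a row
vector $c$, so the pair $(c,A_s)$ has observability Gramian $I$. Observable
single-output pairs with the same characteristic polynomial are similar. The
similarity maps one Gramian to the other and is therefore orthogonal.

If $\rho\ge2$, add to $A$ a symmetric matrix of rank $\rho-1$ that leaves a
dissipative matrix with damping of rank one. By the lower bound, this moves the
characteristic polynomial by at most $\rho-1$ in the metric $d$. The case already
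proved then gives $\mu\le(\rho-1)+\lceil d(p,p_0)\rceil+(\rho-1)$.

Finally, let $A=-A^T$. Then $\Delta$ is dissipative, so $\Delta$ and $\Delta^T$
have the same range. If $B$ is an orthonormal basis of this range, then
$\Delta=BFB^T$ with $F=B^T\Delta B$. Any further ports are given zero gain.
Conversely, feedback through $m$ ports changes $A$ by a matrix of rank at most $m$.
\end{proof}

\begin{remark}
Let $(E,A)$ be lossless with $E>0$ and eigenvalues $i\nu_1,\dots,i\nu_n$, where
$\nu_1\le\dots\le\nu_n$, and let $p$ be Hurwitz of degree $n$. Between consecutive
eigenvalues, $\arg p_0$ is constant and $\arg p$ is increasing. The least number of
ports is therefore
\[
\mu=1+\Big\lceil\max_j\Big|\frac2\pi\arg p(i\nu_j)-(2j-n-1)\Big|\Big\rceil .
\]
For $p=(s+\alpha)^n$ with large $\alpha$, proportional feedback needs all $n$
ports.

Derivative feedback halves this worst case. Suppose that $n\ge2$ and
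$\rank A=2\lfloor n/2\rfloor$, and normalize $E=I$. Let $\ker C$ be spanned by one
vector from each of $\lfloor n/2\rfloor$ orthogonal invariant planes of $A$ on
which $A$ is nonsingular. Then \eqref{rank-a} holds and all zeros are at the
origin. By Theorem~\ref{thm-a}(i), these $\lceil n/2\rceil$ ports assign every
Hurwitz polynomial of degree $n$. By Theorem~\ref{thm-a}(ii), no smaller set of
ports does so.
\end{remark}

\section{Concluding Remarks}\label{S4}

For the systems covered by Theorems~\ref{thm-a}(i) and~\ref{thm-b}, the zeros and
the number of ports decide which of the spectra considered there can be assigned by
structure-preserving output feedback. For lossless systems with $E>0$ and free
ports, the phase distance from the open-loop spectrum gives the number of ports
that proportional feedback needs.

We have not solved the problem for given systems with few ports.
Lemma~\ref{lem-nec} still applies to them, but Theorem~\ref{thm-a}(ii) shows that
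further conditions are needed. For damped zeros, the range $n\ge3m/2$ and the
problem with fixed $Q$ remain open. The construction in Theorem~\ref{thm-a} is
explicit, whereas the other two use continuation and compactness. We have not
analyzed the numerical stability of any of them.

\begin{thebibliography}{99}

\bibitem{ChuM25a} D.~Chu and V.~Mehrmann. Stabilization of linear port-Hamiltonian
descriptor systems via output feedback. \emph{SIAM J. Matrix Anal. Appl.},
46:1280--1300, 2025.

\bibitem{ChuM25b} D.~Chu and V.~Mehrmann. Regularization of port-Hamiltonian
descriptor systems. arXiv:2509.02715, 2025.

\bibitem{Dar39} S.~Darlington. Synthesis of reactance 4-poles which produce
prescribed insertion loss characteristics. \emph{J. Math. and Phys.},
18:257--353, 1939.

\bibitem{FanP57} K.~Fan and G.~Pall. Imbedding conditions for Hermitian and normal
matrices. \emph{Canad. J. Math.}, 9:298--304, 1957.

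\bibitem{Fu04} M.~Fu. Pole placement via static output feedback is NP-hard.
\emph{IEEE Trans. Automat. Control}, 49:855--857, 2004.

\bibitem{GerT17} H.~Gernandt and C.~Trunk. Eigenvalue placement for regular matrix
pencils with rank one perturbations. \emph{SIAM J. Matrix Anal. Appl.},
38:134--154, 2017.

\bibitem{Kim75} H.~Kimura. Pole assignment by gain output feedback. \emph{IEEE
Trans. Automat. Control}, 20:509--516, 1975.

\bibitem{KozT23} R.~Kozhan and M.~Tyaglov. A generalized Hermite--Biehler theorem
and non-Hermitian perturbations of Jacobi matrices. arXiv:2302.07018.

\bibitem{MagG97} P.~G. Maghami and S.~Gupta. Design of constant gain dissipative
controllers for eigensystem assignment in passive systems. \emph{J. Guidance
Control Dynam.}, 20, 1997.

\bibitem{MehU23} V.~Mehrmann and B.~Unger. Control of port-Hamiltonian
differential-algebraic systems and applications. \emph{Acta Numerica},
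32:395--515, 2023.

\bibitem{Tho76} R.~C. Thompson. The behavior of eigenvalues and singular values
under perturbations of restricted rank. \emph{Linear Algebra Appl.},
13:69--78, 1976.

\bibitem{Wan02} L.~Wang. Complete solution to the general robust strictly positive
real synthesis problem for polynomial segments. arXiv:math/0210452, 2002.

\bibitem{Wan92} X.~Wang. Pole placement by static output feedback. \emph{J. Math.
Systems Estim. Control}, 2:205--218, 1992.

\bibitem{XioXJDWY26} Z.~Xiong, T.~Xu, X.~Ji, G.~Dou, L.~Wang, and W.~Yu. An
alternative proof of the SPR synthesis theorem for polynomial segments of
arbitrary order. arXiv:2611.09940, 2026.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem-mid}}

Call $h\in\cP_r$ a \emph{weak solution} if $d(h,f)\le1$ and $d(h,g)\le a$. We show
that every weak solution can be perturbed into a solution, and then use
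continuation.

\emph{Step 1: a linear formulation.} On the unit circle, let $\alpha=\arg f$, and
let $\beta$ be the point nearest to $\alpha$ in the interval
\[
[\,\arg g-(a-1)\pi/2,\ \arg g+(a-1)\pi/2\,].
\]
Both functions are continuous and change sign under $\zeta\mapsto\bar\zeta$. Since
$d(f,g)<a+1$, we have $|\alpha-\beta|<\pi$. It suffices to find a complex
polynomial $h$ of degree at most $r$ with
\begin{equation}\label{lin}
\re(he^{-i\alpha})>0,\qquad \re(he^{-i\beta})>0\qquad\text{on }|\zeta|=1 .
\end{equation}
Indeed, $\overline{h(\bar\zeta)}$ then satisfies \eqref{lin} as well, so by
averaging we may take $h$ real. The first inequality gives $\re(h/f)>0$ on the
closed disc. After positive scaling, $h\in\cP_r^\circ$ and $d(h,f)<1$. It follows
that $|\arg h-\beta|<3\pi/2$, and the second inequality improves this to
$|\arg h-\beta|<\pi/2$. Hence $d(h,g)<a$.

\emph{Step 2: counting the contact points.} Let $h$ be a weak solution with
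$\kappa$ roots on the circle, counted with multiplicity. Write $h=h_0h_1$, where
$h_0$ has exactly these roots and $\deg h_1\le r-\kappa$. Define
\begin{align*}
\Omega_f&=\{\zeta:\ |\zeta|=1,\ h(\zeta)\ne0,\ |\arg h-\arg f|=\pi/2\},\\
\Omega_g&=\{\zeta:\ |\zeta|=1,\ h(\zeta)\ne0,\ |\arg h-\arg g|=a\pi/2\}.
\end{align*}
We claim that each set has at most $r-\kappa$ points. We prove this for
$\Omega_g$. The proof for $\Omega_f$ is the same, with $f$ and $1$ in place of $g$
and $a$.

We can write $h_0(e^{i\theta})=\gamma e^{i\kappa\theta/2}\psi(\theta)$, with a
constant $\gamma\ne0$ and a real function $\psi$. Put
\[
\Phi(\theta)=i^{-a}\gamma e^{i\kappa\theta/2}\,h_1(e^{i\theta})\,
\overline{g(e^{i\theta})}.
\]
If $\im\Phi\equiv0$, then $i^{-a}h/g$ is analytic on the closed disc and real on
the circle. In that case $h=g$, and $\Omega_g$ is empty. Otherwise
$e^{i(r-\kappa/2)\theta}\im\Phi$ is a nonzero polynomial in $e^{i\theta}$ of degree
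at most $2r-\kappa$. So $\im\Phi$ has at most $2r-\kappa$ zeros, counted with
multiplicity, in $[\theta_0,\theta_0+2\pi)$. Choose $\theta_0$ with
$\im\Phi(\theta_0)\ne0$.

The polynomials $h_1$ and $g$ have no roots in the closed disc. Hence $\Phi$ does
not vanish, and its argument increases by $\kappa\pi$ over this interval. Thus
$\im\Phi$ changes sign at least $\kappa$ times. At a point of $\Omega_g$, the
argument of $\Phi$ lies in $\pi\mathbb Z$ and has a local extremum. There $\im\Phi$
has a zero of even order. Therefore
\[
2|\Omega_g|+\kappa\le2r-\kappa,
\]
which proves the claim.

\emph{Step 3: perturbing a weak solution.} At the points of the circle where
$h\ne0$,
\begin{equation}\label{interval}
\max\{\alpha,\beta\}-\pi/2\le\arg h\le\min\{\alpha,\beta\}+\pi/2,
\end{equation}
and an endpoint is attained only on $\Omega_f\cup\Omega_g$. This is clear if
$\alpha=\beta$. If $\beta<\alpha$, the two endpoints are $\arg f-\pi/2$ and
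$\arg g+a\pi/2$. The case $\beta>\alpha$ is symmetric. In particular, $h$ satisfies
\eqref{lin} with $\ge$ in place of $>$. The two endpoints in \eqref{interval} are
distinct, because $|\alpha-\beta|<\pi$.

We construct a complex polynomial $q$ of degree at most $r$ such that
\begin{itemize}
\item $q=e^{i(\alpha+\beta)/2}$ at the roots of $h_0$;
\item $\im(q/h)=-1$ where the upper endpoint in \eqref{interval} is attained;
\item $\im(q/h)=1$ where the lower endpoint is attained.
\end{itemize}
Choose $q_0$ of degree at most $r$ that meets the first requirement. We seek
$q=q_0+h_0q_1$ with $\deg q_1\le r-\kappa$, so that
\[
\im(q/h)=\im(q_0/h)+\im(q_1\overline{h_1})/|h_1|^2 .
\]
The real-linear map $q_1\mapsto\im(q_1\overline{h_1})$ takes values in the real
trigonometric polynomials of degree at most $r-\kappa$. Its kernel is $\R h_1$,
since $q_1/h_1$ is analytic on the closed disc. Its domain has dimension
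$2(r-\kappa)+2$, so the map is onto. These trigonometric polynomials interpolate
arbitrary values at $2(r-\kappa)+1$ points. By Step~2 there are at most
$2(r-\kappa)$ conditions, so a suitable $q_1$ exists.

For $\sigma=\alpha$ and for $\sigma=\beta$, the function $\re(qe^{-i\sigma})$ is
now positive at every zero of the nonnegative continuous function
$\re(he^{-i\sigma})$. By compactness, $h+\varepsilon q$ satisfies \eqref{lin} for
small $\varepsilon>0$.

\emph{Step 4: continuation.} For $t\in[0,1]$, let $f_t(\zeta)=f(t\zeta)$ and
$g_t(\zeta)=g(t\zeta)$. These pairs satisfy the hypotheses of the lemma. The set of
$t$ for which a solution exists contains $0$ and is open in $[0,1]$. At a limit
point of this set, compactness of $\cP_r$ provides a weak solution, and Step~3
provides a solution. Hence the set is also closed, and it contains $t=1$. \qed

\subsection{Proof of Lemma~\ref{lem-refl}}

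For $t<1$, the polynomials $f(t\zeta)$ and $g(t\zeta)$ lie in $\cP_r^\circ$. By the
maximum principle, their distance is less than $m$. The tuples
$(V,v_1,\dots,v_m)$ range over a compact set, so we can pass to the limit $t\to1$.
We may therefore assume that $f,g\in\cP_r^\circ$ and $d(f,g)<m$. Repeated use of
Lemma~\ref{lem-mid} then gives
\[
f=f_0,f_1,\dots,f_m=g\ \text{ in }\cP_r^\circ,\qquad d(f_j,f_{j-1})<1 .
\]

Take an observable single-output pair $(L,T)$ of order $r$ with
$\det(I-\zeta T)=f_0$. Change coordinates so that its Gramian
$\sum_{i\ge0}(T^T)^iL^TLT^i$ is the identity. Then
$V_0=\left[\begin{smallmatrix}T\\ L\end{smallmatrix}\right]\in\R^{r+1,r}$ has
orthonormal columns, and $\chi_{V_0}=f_0$.

Suppose that $V_{j-1}=\left[\begin{smallmatrix}T\\ L\end{smallmatrix}\right]$ has
orthonormal columns and $\chi_{V_{j-1}}=f_{j-1}$. The spectral radius of $T$ is
less than one and $T^TT+L^TL=I$, so $(L,T)$ is observable. Hence the linear map
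\[
v=\begin{bmatrix}b\\ w\end{bmatrix}\mapsto
f_{j-1}(\zeta)\big(w+\zeta L(I-\zeta T)^{-1}b\big)
\]
from $\R^{r+1}$ to the real polynomials of degree at most $r$ is injective, and
therefore bijective.

The trigonometric polynomial $2\re(f_j\overline{f_{j-1}})$ is positive and even. By
the Fej\'er--Riesz theorem, it equals $|\varphi|^2$ on the circle for some real
polynomial $\varphi$ of degree at most $r$. Let $v_j$ be the preimage of $\varphi$.
For this vector, \eqref{eta} gives
\[
2\re\eta=|\varphi/f_{j-1}|^2=2\re(f_j/f_{j-1})\qquad\text{on }|\zeta|=1 .
\]
The functions $\eta$ and $f_j/f_{j-1}$ are analytic on the closed disc and real at
$0$, so they are equal. Evaluating at $0$ gives $\|v_j\|^2=2$. By \eqref{refl}, the
matrix $V_j=(I-v_jv_j^T)V_{j-1}$ satisfies $\chi_{V_j}=f_j$. The lemma follows by
induction, with $V=V_0$ and $V'=V_m$. \qed

\subsection{Proof of Lemma~\ref{lem-pencil}}

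Apply Lemma~\ref{lem-refl} to $f=\tilde p$ and $g=\tilde z$ in $\cP_r$. Put
$W=[v_1\ \cdots\ v_m]$, and let $T$ and $\hat B$ consist of the first $r$ rows of
$V$ and $W$, respectively. Let $\hat C=W^TV$, and let $\hat D$ be the unit lower
triangular matrix with $\hat D+\hat D^T=W^TW$.

Set $V_0=V$, $c_j=v_j^TV_{j-1}$ and $V_j=V_{j-1}-v_jc_j$. The $j$th row of $\hat C$
is $c_j+\sum_{i<j}(v_j^Tv_i)c_i$. So the $c_j$ are the rows of
$\hat D^{-1}\hat C$, and $V'=V-W\hat D^{-1}\hat C$. Consequently,
\begin{equation}\label{detH}
\det\big(\hat D+\zeta\hat C(I-\zeta T)^{-1}\hat B\big)
=\frac{\chi_{V'}(\zeta)}{\chi_V(\zeta)}=\frac{\tilde z(\zeta)}{\tilde p(\zeta)} .
\end{equation}
For $x^+=Tx+\hat Bu$ and $y=\hat Cx+\hat Du$ we have
$\|Vx+Wu\|^2=\|x\|^2+2u^Ty$. Hence $2u^Ty+\|x\|^2-\|x^+\|^2$ is the square of the
last entry of $Vx+Wu$.

Since $\deg p=r$, the matrix $I+T$ is nonsingular. The substitution
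\[
\xi=(x^++x)/\sqrt2,\qquad \dot\xi=(x^+-x)/\sqrt2
\]
therefore defines a system $\dot\xi=\cA\xi+\cB u$, $y=\cC\xi+\cD u$, with
$\cA=(T-I)(T+I)^{-1}$. The relation $x=\zeta x^+$ corresponds to $\dot\xi=s\xi$
with $s=(1-\zeta)/(1+\zeta)$. This system has three properties:
\begin{itemize}
\item $\det(sI-\cA)=p(s)$;
\item by \eqref{detH}, the determinant of its transfer function $G$ is a nonzero
multiple of $z/p$;
\item $u^Ty-\xi^T\dot\xi$ is the square of a linear form in $(\xi,u)$.
\end{itemize}

By the third property, $\cD$ is accretive. After an orthogonal change of the ports,
$\cD=\diag(\cD_1,0)$ with $\cD_1$ nonsingular. Partition $\cB$, $\cC$, $u$ and $y$
accordingly. The third property then forces $\cC_2=\cB_2^T$, and the second shows
that $\cB_2$ has full column rank. An orthogonal change of $\xi$ and a congruence in
the second group of ports give $\cB_2=[I\ \ 0]^T$, and they preserve all three
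properties.

Define $P'(s)=s\diag(0,I_r)+\cN$ by
\[
P'(s)\begin{bmatrix}y_1\\ \xi\end{bmatrix}
=\begin{bmatrix}u_1\\ s\xi-\cA\xi-\cB_1u_1\end{bmatrix},
\qquad u_1=\cD_1^{-1}(y_1-\cC_1\xi).
\]
The quadratic form of $\cN$ is $u^Ty-\xi^T\dot\xi$ with $u_2=0$. Thus $\cN+\cN^T$
is positive semidefinite of rank at most one. Moreover, $\det P'=p/\det\cD_1$, so
$P'$ is regular and of index at most one.

The leading $m\times m$ block of $P'^{-1}$ is $G$. By Jacobi's identity, the
complementary principal block of $P'$ has determinant $\det P'\det G$, which is a
nonzero multiple of $z$. This block has the form $sI-A_0'$. It therefore has size
$k$ and determinant $z$, and $P'$ has size $m+k=n$. \qed

\end{document}
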